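\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\op}{\mathrm{op}}

\title{The Limits of Noise Schedule Design for Diffusion Models:\\
Matching Upper and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

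\begin{abstract}
We determine how small the sampling error of the standard exponential integrator can be made by choosing its noise schedule. Let $d$ be the dimension, $n$ the number of steps, and $\beta$ the non-uniform Lipschitz constant of the score, which is always $\mathcal O(d)$. For every target with finite second moment and Fisher information, an explicit schedule attains Kullback--Leibler error $\mathcal O(d\beta L^3/n^2)$, where $L$ is logarithmic in the normalized product of these two quantities. The bound needs no early stopping and contains no factor of $\log n$. It improves the $\tilde{\mathcal O}(d/n)$ rate of Kong, Wang and Srikant, as well as the best known second-order rate $\tilde{\mathcal O}(d\min\{d,\beta^2\}/n^2)$. We then construct targets with bounded $L$ on which the error is $\Omega(d\beta/n^2)$ for every schedule whose drift obeys a mild bound, even if the scores are exact and the schedule is tuned to the target. In particular, the rate $d^2/n^2$ is optimal in the worst case, and DDPM can require a number of steps linear in $d$ under every schedule.
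\end{abstract}

\section{Introduction}\label{sec:intro}

Diffusion models \citep{ho,song} draw a sample by numerically reversing a process that adds noise to the data. Once the score has been learned, the main remaining choice is the noise schedule, which decides where the $n$ score evaluations are spent. It is natural to ask what the best schedule achieves.

\citet{kong} treat this question as an optimal control problem for the Fisher information. Their main theorem provides a schedule whose Kullback--Leibler (KL) sampling error satisfies
\begin{equation}\label{eq:kws}
 \KL(p_\star\|\hat p_\star)\lesssim \frac dn\,(L+\log n)^2,
 \qquad
 L=1+\log\frac{\J_\star\,\E\|X_\star\|^2}{d^2},
\end{equation}
where $X_\star\sim p_\star$ is the data and $\J_\star$ is its Fisher information. This is the $\tilde{\mathcal O}(d/n)$ rate also obtained by \citet{benton} and \citet{conforti}.

Faster rates are known for early-stopped targets. \citet{liyan} prove $\tilde{\mathcal O}(d/n)$ in total variation, and \citet{jain} prove $\tilde{\mathcal O}(d^2/n^2)$ in KL. \citet{jzl} refine the latter for DDPM to $d\min\{d,\beta^2\}\log^4(n)/n^2$, where $\beta$ is a high-probability bound on the normalized Jacobian of the score. Their lower bound is $d/n^2$, for a Gaussian target and one family of schedules. They leave arbitrary schedules open, and they conjecture that $\beta$ is always polylogarithmic, in which case $\tilde{\mathcal O}(\sqrt d)$ steps would always suffice. The worst-case error was therefore undetermined by a factor of $d$. Appendix~\ref{app:related} discusses further work, including faster algorithms that modify the sampler.

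In this work, we show that the correct rate is $d\beta/n^2$. Our contributions are as follows.
\begin{enumerate}[leftmargin=*]
\item \textbf{A Second-Order Cost Functional:} We express the mean squared acceleration of the probability flow as a second derivative of the Fisher information plus one cubic term. This gives an error bound for arbitrary schedules in which the operator norm of the Jacobian has to be paid only once (Theorem~\ref{thm:ub}).
\item \textbf{An Explicit Schedule with a Faster Rate:} Using only the second moment and the Fisher information of the target, we construct a schedule with error $\frac{dL^2}{n}\min\{1,\frac{\beta L}{n}\}$ (Theorem~\ref{thm:rate}).
\item \textbf{A Matching Lower Bound:} We show that the dependence on $d$, $\beta$ and $n$ cannot be improved, even by schedules that depend on the target, subject to a bound on the drift (Theorem~\ref{thm:lb}). As a consequence, the conjecture of \citet{jzl} is false.
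\end{enumerate}

\paragraph{General notation.}
We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_\op$ for the operator norm. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp,\mathcal O$ refer to positive absolute constants. The vectors $Z,Z',Z_k,W$ are standard Gaussian.

\section{Preliminaries and Problem Setup}\label{sec:setup}

\paragraph{Forward process.}
We use the setting of \citet{kong}. A noise schedule is a pair of continuous functions $f\ge0$ and $g>0$ on $[0,T]$. We denote the class of such pairs by $\Theta$ and put $f_{\max}=\max_t f(t)$. The forward process $dX_t=-f(t)X_t\,dt+\sqrt{g(t)}\,dB_t$ starts from $X_\star\sim p_\star$ on $\R^d$. It satisfies
\[
 X_t/\alpha_t\overset d= X_\star+\sqrt{v(t)}\,Z,\qquad
 \alpha_t=e^{-\int_0^tf},\qquad v(t)=\int_0^t g(u)\alpha_u^{-2}\,du .
\]
We index by the noise level $v$. Thus $p_v$ is the density of $X_\star+\sqrt vZ$, $s_v=\nabla\log p_v$ is its score, and $\J(v)=\E\|s_v\|^2$ is its Fisher information. Expectations of functions indexed by $v$ are taken under $p_v$.

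\paragraph{Reverse process.}
The exponential integrator starts from $\mathcal N(0,\alpha_T^2v(T)I)$ and solves the reverse SDE with the score frozen on each of $n$ intervals of equal length. Put $t_k=kT/n$, $v_k=v(t_k)$ and $h_k=v_k-v_{k-1}$. After division by $\alpha_t$, its iterates are $Y_n\sim\mathcal N(0,v_nI)$ and
\begin{equation}\label{eq:sampler}
 Y_{k-1}=Y_k+\gamma_ks_{v_k}(Y_k)+\sqrt{h_k}\,Z_k,\qquad
 \gamma_k=\int_{t_{k-1}}^{t_k}\frac{\alpha_t}{\alpha_{t_k}}\,\dot v(t)\,dt,
 \qquad k=n,\dots,1 .
\end{equation}
The output $Y_0$ has density $\hat p_\star$. Note that
\begin{equation}\label{eq:gamma}
 h_k\le\gamma_k\le e^{Tf_{\max}/n}h_k .
\end{equation}
For $f=0$ and arbitrary $g$, \eqref{eq:sampler} is the DDPM update studied by \citet{jzl}, rescaled and run on an arbitrary grid.

\subsection{Noise Schedule Optimization}
The problem is to minimize $\KL(p_\star\|\hat p_\star)$ over $(f,g)$, which may depend on $n$ and $p_\star$. We take the scores to be exact. Score error adds the usual term to the upper bounds; see the end of Appendix~\ref{app:ub}.

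\begin{assumption}\label{ass}
$\E\|X_\star\|^2<\infty$, and $\J_\star=4\int\|\nabla\sqrt{p_\star}\|^2<\infty$, with the gradient taken in the weak sense.
\end{assumption}

Unlike \citet{kong}, we impose no condition on derivatives of the data score. The assumption provides two noise scales,
\[
 r=d/\J_\star\le R=\E\|X_\star\|^2/d,\qquad L=1+\log(R/r),
\]
where the inequality is the Cram\'er--Rao bound. Following \citet{jzl}, the \emph{non-uniform Lipschitz constant} is the smallest $\beta\ge1$ such that
\[
 \PP_{Y\sim p_v}\bigl(v\|\nabla s_v(Y)\|_\op>\beta\bigr)\le d^{-4}\qquad\text{for all }v>0 .
\]
Every target has $\beta\le8d$, and every log-concave target has $\beta=1$ (Appendix~\ref{app:prelim}).

\section{Main Results}\label{sec:main}

Section~\ref{sec:upper} derives the schedule and its error bound, and Section~\ref{sec:lower} gives the converse. The arguments are outlined in Section~\ref{sec:sketch} and carried out in Appendices~\ref{app:prelim}--\ref{app:lb}.

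\subsection{A Second-Order Formulation for Noise Schedule Design}\label{sec:upper}

Let $\Sigma_v=I+v\nabla s_v$, $\I(v)=v\J(v)$ and $D=v\frac{d}{dv}$. Our cost functional is built from
\begin{equation}\label{eq:C}
 \cC(v)=D^2\I(v)+\E\tr\bigl[\Sigma_v(\Sigma_v-I)^2\bigr].
\end{equation}
Write $\eta_k=h_k/v_k$ for the relative step size. When $\eta_k\le1/4$, let $\gamma_k^*=v_k-\sqrt{v_k(v_k-2h_k)}$.

\begin{theorem}\label{thm:ub}
Under Assumption~\ref{ass}, every $(f,g)\in\Theta$ satisfies $\KL(p_\star\|\hat p_\star)\le \frac{dR}{2v_n}+\sum_{k=1}^n\cK_k$, where
\begin{equation}\label{eq:a}
 \cK_k\le\frac{h_k}2\bigl(\J(v_{k-1})-\J(v_k)\bigr)+\frac{(\gamma_k-h_k)^2}{2h_k}\J(v_k).
\end{equation}
If $\eta_k\le1/4$, then also
\begin{align}
 \cK_k&\le\eta_k\int_{v_k-2h_k}^{v_k}\E\|\Sigma_u\|^2\,\frac{du}u+\frac{(\gamma_k-\gamma_k^*)^2}{2h_k}\J(v_k),\label{eq:b}\\
 \cK_k&\le6\eta_k^2\int_{v_k-2h_k}^{v_k}\cC(u)\,\frac{du}u+\frac{(\gamma_k-\gamma_k^*)^2}{h_k}\J(v_k).\label{eq:c}
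\end{align}
\end{theorem}

Up to a tail term, the average of $\cC$ over a unit interval of $\log v$ is $\mathcal O(d\beta\,w(v))$, where
\[
 w(v)=\min\{1,\;v/r,\;R/v\}.
\]
This suggests minimizing $\int\eta(v)^2w(v)\frac{dv}{v}$ subject to the budget $\int\frac{dv}{v\eta(v)}=n$. By H\"older's inequality, the solution is $\eta\propto w^{-1/3}$. We modify it slightly to keep all steps short. With $\Lambda=L+\log n$, define $v(t)$ and then $g$ by
\begin{equation}\label{eq:schedule}
 q(v)=\frac1{v+r/n^2}\Bigl(\frac{w(v)^{1/3}}L+\frac1\Lambda\Bigr),\qquad
 \int_0^{v(t)}q=\frac tT\int_0^{Rn^2}q,\qquad g(t)=\alpha_t^2\,\dot v(t).
\end{equation}

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{ass} hold, let $n\ge80\Lambda$, and define $g$ by \eqref{eq:schedule}.
\begin{enumerate}[label=(\roman*)]
\item The drift $f=\dot v/(R+v)$ satisfies $Tf_{\max}\le10\Lambda$ and gives
\begin{equation}\label{eq:rate}
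 \KL(p_\star\|\hat p_\star)\lesssim\frac{dL^2}{n}\min\Bigl\{1,\frac{\beta L}n\Bigr\}.
\end{equation}
\item For any continuous $f\ge0$ with $Tf_{\max}\le n$, the same bound holds after adding $d\Lambda(\Lambda+Tf_{\max})^2/n^2$.
\end{enumerate}
\end{theorem}

Thus the error is $\mathcal O(d^2L^3/n^2)$ for all targets and $\mathcal O(dL^3/n^2)$ for log-concave targets. The schedule does not depend on $\beta$. Part (ii) improves \eqref{eq:kws} for every drift allowed there, namely $Tf_{\max}\le\frac12\log n$.

To compare with early-stopped guarantees, apply the theorem to $p_\delta$. This requires only a second moment, does not increase $\beta$, and gives $L\le1+\log(1+R/\delta)$. If $R/\delta$ is polynomial in $n$, then DDPM ($f=0$) has error $\mathcal O(d\beta\log^3(n)/n^2)$, against $d\min\{d,\beta^2\}\log^4(n)/n^2$ in \citet{jzl}. The gain is of order $\sqrt d\log n$ when $\beta\asymp\sqrt d$.

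\subsection{A Lower Bound for Target-Dependent Schedules}\label{sec:lower}

\begin{theorem}\label{thm:lb}
There is an absolute constant $c>0$ with the following property. For every $d\ge1$ and $\bar\beta\in[1,d]$, there is a finite Gaussian mixture $p_\star$ on $\R^d$, with $L\le4$ and $\beta\le\bar\beta$, such that
\[
 \KL(p_\star\|\hat p_\star)\ge c\,\frac{d\bar\beta}{n^2}
\]
for every $n\ge\bar\beta$ and every $(f,g)\in\Theta$ with $Tf_{\max}\le c\bar\beta$. This remains true if $Y_n$ is drawn from any centered isotropic Gaussian.
\end{theorem}

The target is fixed before $n$ and the schedule, and $g$ is unrestricted. Taking $\bar\beta=d$ and $f=0$ shows that DDPM has error $\Omega(d^2/n^2)$ on every grid with $n\ge d$ steps. For $n<d$, taking $\bar\beta=n$ gives a target with error $\Omega(d/n)$. Moreover, comparing Theorem~\ref{thm:lb} with Theorem~\ref{thm:rate}(ii) at $n=\bar\beta=d$ and $f=0$ shows that the target has $\beta\gtrsim d$ for large $d$. Hence $\beta$ need not be polylogarithmic, even for smooth densities.

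\begin{corollary}\label{cor}
Let $1\le\bar\beta\le d$, $n\ge C$, and $10(4+\log n)\le F\le c\min\{\bar\beta,n\}$. Then
\[
 \sup_{p_\star:\ L\le4,\ \beta\le\bar\beta}\ \ \inf_{(f,g)\in\Theta:\ Tf_{\max}\le F}\KL(p_\star\|\hat p_\star)
 \asymp\frac dn\min\Bigl\{1,\frac{\bar\beta}n\Bigr\}.
\]
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:rate}(i), and Theorem~\ref{thm:lb} with $\min\{\bar\beta,n\}$ in place of $\bar\beta$.
\end{proof}

\section{Proof Sketches for Theorems \ref{thm:ub}, \ref{thm:rate} and \ref{thm:lb}}\label{sec:sketch}

\paragraph{Proof Sketch for Theorem~\ref{thm:ub}.}
A step of the sampler may be compared with any Markov kernel that maps $p_v$ to $p_{v-h}$. The first-order bounds \eqref{eq:a} and \eqref{eq:b} use the de Bruijn and I-MMSE identities, in the manner of \citet{reeves} and \citet{wainwright}. For \eqref{eq:c} we use the kernel of \citet{jain} and \citet{jzl}, which follows the probability flow to $v-2h$ and then adds noise of variance $h$. The error is governed by the acceleration of the flow. We evaluate its mean square exactly and obtain \eqref{eq:C}.

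\paragraph{Proof Sketch for Theorem~\ref{thm:rate}.}
Since $0\le\I\le d$, the term $D^2\I$ contributes $\mathcal O(d)$ per scale after integration by parts. In the cubic term, we bound one factor by $1+\beta$. What remains is again expressed through $\I$ and $D\I$, so the total is $\mathcal O(d\beta)$ per scale. Scales outside $[r,R]$ are discounted by $w$. The drift in part (i) makes $\gamma_k\approx\gamma_k^*$ at high noise, which removes the factors of $\log n$.

\paragraph{Proof Sketch for Theorem~\ref{thm:lb}.}
The target is a product of Gaussian coordinates and about $d/m$ blocks of dimension $m\asymp\bar\beta$. It suffices to show an error of order $(m/n)^2$ in each block.

\textbf{Step 1: The Hard Block.} A block is a broad Gaussian mixed with exponentially many narrow ones. Their weights are spread over many orders of magnitude, so that the narrow components separate from the broad one at a steady rate throughout an interval of noise levels. There is no short window on which a schedule could concentrate.

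\textbf{Step 2: Change of Measure.} We measure the weight that the sampler gives to the broad component, relative to the correct weight. This ratio equals $\E_\Q e^F$, where $\Q$ is the sampler run on the broad Gaussian alone. De Bruijn's identity shows that $\E_\Q F$ is at least zero up to a Riemann-sum error. That error is small unless the Gaussian coordinates already force a large KL divergence.

\textbf{Step 3: The Jensen Gap.} In continuous time $F$ vanishes identically. In discrete time it fluctuates, and we show that the gap in Jensen's inequality is $\Omega(m/n)$. The sampler therefore overweights the broad component. The contributions to this gap are all nonnegative, so errors from different steps cannot cancel.

\section{Conclusion}

We identified $\frac dn\min\{1,\beta/n\}$ as the worst-case KL error of the exponential integrator under its best noise schedule, for bounded $L$ and in the range of Corollary~\ref{cor}. An explicit schedule attains this rate. We have not shown that the power of $L$ in \eqref{eq:rate} is optimal, and the lower bound does not cover drifts with $Tf_{\max}\gg\min\{\bar\beta,n\}$. The lower bound concerns the sampler \eqref{eq:sampler}, and does not settle the query complexity of general score-based algorithms.

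\appendix

\section{Additional Related Works}\label{app:related}

\citet{wainwright} optimizes the grid of a related Euler scheme using the derivative of the denoising error. His bounds adapt to the geometry of the data and are of order $1/n$. The first term of the minimum in \eqref{eq:rate} is of this known type, and the improvement lies in the second term. \citet{hurault} optimize schedules through first-order expansions of the Fr\'echet error. \citet{koike} proves sharp Wasserstein bounds for DDPM under Lipschitz-type conditions by way of the F\"ollmer process. The drift in Theorem~\ref{thm:rate}(i) gives $\alpha_t=R/(R+v(t))$, which is the scaling of that process.

Changing the sampler can give better dependence on the accuracy. \citet{ccdr} add a rejection step and need only $\tilde{\mathcal O}(\sqrt{d\beta})$ score evaluations, or fewer, with polylogarithmic dependence on the accuracy. Theorem~\ref{thm:rate} shows that the uncorrected sampler already has the scaling $\sqrt{d\beta}$ at constant accuracy, and Theorem~\ref{thm:lb} shows that this is its limit.

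\citet{xun} use random codebooks to prove that any algorithm needs $\tilde\Omega(\sqrt d)$ queries to an adversarially approximate score. \citet{biroli} analyze the collapse of the reverse process onto exponentially many data points through the random energy model. Our construction takes the use of exponentially many random centers from this line of work. It also uses the classical invariance of power-law Poisson processes under random multiplication, which underlies the cascades of \citet{ruelle}. Our bound covers fewer algorithms than that of \citet{xun}, but it is linear in $d$ and holds for exact scores and a known target.

\section{Preliminaries}\label{app:prelim}

\subsection{Posterior Covariance}
Let $Y=X_\star+\sqrt vZ$ and $\cM(v)=\E\|X_\star-\E[X_\star|Y]\|^2$. Tweedie's formulas read $s_v(Y)=-\E[Z|Y]/\sqrt v$ and $\Sigma_v(Y)=\mathrm{Cov}(Z|Y)\succeq0$. Since $\J(v)\le\J_\star$ and $\cM(v)\le dR$, they give
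\begin{equation}\label{eq:Ibounds}
 0\le\I(v)\le d\min\{1,v/r\},\qquad
 0\le d-\I(v)=\E\tr\Sigma_v=\cM(v)/v\le dR/v .
\end{equation}
By Jensen's inequality, $\E e^{\tr\Sigma_v/4}\le\E e^{\|Z\|^2/4}=2^{d/2}$. Hence, for $K>0$,
\begin{equation}\label{eq:tail}
 \E\bigl[(\tr\Sigma_v)^3;\ \tr\Sigma_v>K\bigr]\lesssim2^{d/2}e^{-K/8}.
\end{equation}
Also $\PP(\tr\Sigma_v>8d)\le2^{d/2}e^{-2d}\le d^{-4}$, so $\beta\le8d$. If $p_\star$ is log-concave, then so is $p_v$. In that case $0\preceq\Sigma_v\preceq I$ and $\beta=1$.

Each spatial derivative of $\log p_v$ is a polynomial in $v^{-1/2}$ and in conditional moments of $Z$. It therefore has moments of all orders under $p_v$, locally uniformly in $v>0$. This justifies the differentiations and integrations by parts below.

\subsection{Acceleration of the Probability Flow}

\begin{lemma}\label{lem:identity}
Let $B_v=\Delta s_v+(\nabla s_v)s_v+s_v/v$. Then $\cC(v)=v^3\,\E\|B_v\|^2\ge0$, and
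\begin{equation}\label{eq:squares}
 \E\|\Sigma_v-I\|^2=-v^2\J'=\I-D\I,\qquad \E\|\Sigma_v\|^2=\cM'=d-\I-D\I .
\end{equation}
\end{lemma}
\begin{proof}
Write $H=\nabla s$, $\mathcal L=\Delta+s\cdot\nabla$ and $\square=\partial_v-\frac12\Delta-s\cdot\nabla$, acting entrywise. The heat equation gives $\square s=0$, and differentiating gives $\square H=H^2$. For a function $\Phi$ of $(v,y)$ we have $\E\mathcal L\Phi=0$, and hence $\frac d{dv}\E\Phi=\E\square\Phi$. Since $\square(\Phi^2)=2\Phi\square\Phi-\|\nabla\Phi\|^2$, we obtain the classical formulas \citep{ledoux,villani}
\[
 \J'=-\E\|H\|^2,\qquad \J''=\E\|\nabla H\|^2-2\,\E\tr H^3 .
\]
The first formula and \eqref{eq:Ibounds} give \eqref{eq:squares}.

The operator $\mathcal L$ satisfies $\E[\Psi\mathcal L\Phi]=-\E[\nabla\Psi\cdot\nabla\Phi]$ and $\nabla\mathcal L\Phi=\mathcal L\nabla\Phi+H\nabla\Phi$. Applying both identities to the coordinates of $s$ yields
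\[
 \E[s\cdot\mathcal Ls]=\J',\qquad
 \E\|\mathcal Ls\|^2=\E\|\nabla H\|^2-\E\tr H^3=\J''+\E\tr H^3 .
\]
As $B_v=\mathcal Ls+s/v$, it follows that
\[
 v^3\E\|B_v\|^2=v^3\J''+2v^2\J'+v\J+\E\tr(\Sigma_v-I)^3 .
\]
Finally, $\E\tr(\Sigma_v-I)^3=\E\tr[\Sigma_v(\Sigma_v-I)^2]+v^2\J'$, and $D^2\I=v^3\J''+3v^2\J'+v\J$.
\end{proof}

\subsection{Averages over One Scale}
For $\Phi\ge0$, write $\langle\Phi\rangle_a=\int_{a/e}^{ea}\Phi(v)\frac{dv}v$. Sums over $a$ range over $\{e^j:j\in\mathbb Z\}$. Note that $\sum_aw(a)^{1/3}\lesssim L$.

\begin{lemma}\label{lem:avg}
We have $\langle\E\|\Sigma-I\|^2\rangle_a\lesssim d\,w(a)$ for $a\le R$, and $\langle\E\|\Sigma\|^2\rangle_a\lesssim d\,w(a)$ for $a>R$. Moreover,
\begin{equation}\label{eq:Csum}
 \sum_aw(a)^{-2/3}\langle\cC\rangle_a\lesssim d\beta L .
\end{equation}
\end{lemma}
\begin{proof}
Fix a smooth $\psi\ge0$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $[\Phi]_a=\int\psi(\log\frac va)\Phi(v)\frac{dv}v$, so that $\langle\Phi\rangle_a\le[\Phi]_a$ for $\Phi\ge0$. Integrate by parts, applying $D^j$ either to $\I$ or to $\I-d$. By \eqref{eq:Ibounds}, this gives $|[D^j\I]_a|\lesssim d\,w(a)$ for $j=1,2$. The first two claims now follow from \eqref{eq:squares}, and they hold with $[\cdot]_a$ in place of $\langle\cdot\rangle_a$.

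Let $K\ge1$. An eigenvalue $x\in[0,K]$ of $\Sigma_v$ satisfies both $x(x-1)^2\le K(x-1)^2$ and $x(x-1)^2\le Kx^2+x$. An eigenvalue $x>K$ satisfies $x(x-1)^2\le x^3$. Using the first inequality when $a\le R$ and the second when $a>R$, we get
\[
 \langle\cC\rangle_a\lesssim Kd\,w(a)+\sup_v\E\bigl[(\tr\Sigma_v)^3;\ \|\Sigma_v\|_\op>K\bigr].
\]
If $w(a)\ge d^{-3}$, take $K=1+\beta$. Splitting at $\tr\Sigma_v=16d$ and using \eqref{eq:tail}, the last term is $\lesssim d^3d^{-4}+e^{-d}\lesssim1/d$. These scales contribute $\lesssim d\beta L+(L+d^2)/d$ to \eqref{eq:Csum}.

If $w(a)<d^{-3}$, take $K=8d+8\log(1/w(a))$. By \eqref{eq:tail}, the last term is $\lesssim w(a)$. These scales contribute at most a constant times
\[
 d\sum_{w(a)<d^{-3}}w(a)^{1/3}\bigl(d+\log(1/w(a))\bigr)\lesssim d.\qedhere
\]
\end{proof}

\section{Proofs of Theorems \ref{thm:ub} and \ref{thm:rate} (Section \ref{sec:upper})}

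\subsection{Proof of Theorem \ref{thm:ub}}\label{app:ub}
Fix $k$ and drop it from the notation. For a coupling $(Y,Y')$ of $p_v$ and $p_{v-h}$, consider the cost
\[
 \E\,\KL\bigl(\mathrm{Law}(Y'|Y)\,\big\|\,\mathcal N(Y+\gamma s_v(Y),hI)\bigr),
\]
and let $\cK_k$ be its infimum over couplings. One coupling for each $k$ defines a Markov chain from $p_{v_n}$ to $p_\star$. The chain rule and data processing give $\KL(p_\star\|\hat p_\star)\le\KL(p_{v_n}\|\mathcal N(0,v_nI))+\sum_k\cK_k$. By convexity, the first term is at most $dR/(2v_n)$. We now exhibit three couplings.

\emph{Proof of \eqref{eq:a}.} Take $Y=Y'+\sqrt hZ$, so that $\E[Y'|Y]=Y+hs_v(Y)$. Then
\[
 \E\|Y'-Y-\gamma s_v(Y)\|^2=hd-h^2\J(v)+(\gamma-h)^2\J(v).
\]
The differential entropy satisfies $\mathsf h(Y'|Y)=\frac d2\log(2\pi eh)-\mathsf h(Y)+\mathsf h(Y')$. De Bruijn's identity states that $\mathsf h(Y)-\mathsf h(Y')=\frac12\int_{v-h}^v\J$, and it remains valid for $h=v$ \citep{barron}. So the cost equals
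\[
 \frac12\int_{v-h}^v\bigl(\J(u)-\J(v)\bigr)du+\frac{(\gamma-h)^2}{2h}\J(v).
\]
Since $\J$ is nonincreasing, \eqref{eq:a} follows.

\emph{Proof of \eqref{eq:b}.} Take $Y=X_\star+\sqrt vZ$ and
\[
 Y'=X_\star+\sqrt{v-2h}\,Z+\sqrt hZ'=Y+\frac{\gamma^*}v(X_\star-Y)+\sqrt hZ' .
\]
Given $Y$, observing $Y'$ amounts to a fresh Gaussian observation of $X_\star$ with precision $\delta=(\gamma^*)^2/(v^2h)$. By orthogonality, the cost equals
\[
 \frac\delta2\cM(v)+\frac{(\gamma-\gamma^*)^2}{2h}\J(v)-I(X_\star;Y'|Y).
\]
The I-MMSE formula \citep{gsv} evaluates the mutual information as $\frac12\int_{1/v}^{1/v+\delta}\cM(1/u)\,du$. For $\eta\le1/4$ we have $\gamma^*=2h/(1+\sqrt{1-2\eta})\le\sqrt2h$. Thus $\delta\le2h/v^2$ and $1/v+\delta\le1/(v-2h)$. Since $\cM$ is nondecreasing, the first and third terms sum to at most $\frac h{v^2}(\cM(v)-\cM(v-2h))$. Now use \eqref{eq:squares}.

\emph{Proof of \eqref{eq:c}.} Consider the probability flow $y'(\sigma)=-\sigma s_{\sigma^2}(y(\sigma))$ with $y(\sqrt v)=Y$. Jensen's inequality gives
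\[
 \tfrac u2\|s_u(y)\|^2\le\log\E\bigl[e^{\|Z\|^2/2}\bigm|X_\star+\sqrt uZ=y\bigr]
 =-\log\E e^{-\|y-X_\star\|^2/(2u)}\le\tfrac1{2u}\E\|y-X_\star\|^2 .
\]
So the smooth velocity field grows at most linearly, and the flow exists for all $\sigma>0$. By the continuity equation, $y(\sigma)\sim p_{\sigma^2}$. Using $\square s=0$, we find $y''(\sigma)=-\sigma^2B_{\sigma^2}(y(\sigma))$.

Take $Y'=y(\sqrt{v-2h})+\sqrt hZ'$. Taylor's formula in $\sigma$ gives $y(\sqrt{v-2h})=Y+\gamma^*s_v(Y)+\mathcal R$. The interval in $\sigma$ has length at most $2h/\sqrt v$. By Cauchy--Schwarz and Lemma~\ref{lem:identity},
\[
 \E\|\mathcal R\|^2\le\frac13\Bigl(\frac{2h}{\sqrt v}\Bigr)^3\int_{v-2h}^vu^2\,\E\|B_u\|^2\frac{du}{2\sqrt u}
 \le\frac{16}3h\eta^2\int_{v-2h}^v\cC(u)\frac{du}u .
\]
The cost is $\frac1{2h}\E\|\mathcal R+(\gamma^*-\gamma)s_v(Y)\|^2$, which proves \eqref{eq:c}.\qed

\medskip
With an estimated score $\hat s$, the same computations replace $(\gamma-\gamma')^2\J(v)$ by $\E\|\gamma\hat s_v-\gamma's_v\|^2$, for $\gamma'\in\{h,\gamma^*\}$. This adds $\mathcal O(\sum_kh_k\E\|\hat s_{v_k}-s_{v_k}\|^2)$ to the bounds of Theorem~\ref{thm:rate}.

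\subsection{Proof of Theorem \ref{thm:rate}}
\textbf{The grid.} The function $q$ is continuous and positive, so $(f,g)\in\Theta$. Put $\underline v=r/n^2$. Since $\int_0^\infty w^{1/3}\frac{dv}v=5+L$ and $\log(1+Rn^2/\underline v)\le4\Lambda$, we have $\int_0^{Rn^2}q\le10$. Therefore
\[
 \frac d{dt}\log(v(t)+\underline v)\le\frac{10}T\min\{\Lambda,\;Lw(v(t))^{-1/3}\}.
\]
In particular, the drift in (i) satisfies $Tf_{\max}\le10\Lambda\le n$. Call step $k$ \emph{regular} if $v_k\ge\underline v$. Regular steps satisfy
\begin{equation}\label{eq:eta}
 \eta_k\le20\Lambda/n\le1/4,\qquad \eta_k\lesssim Lw(v_k)^{-1/3}/n .
\end{equation}
The intervals $[v_k-2h_k,v_k]$ of regular steps have bounded overlap. Indeed, if such an interval contains $u$, then $v_k\in[u,2u]$. Doubling the argument changes $q$ by a bounded factor, so all these steps have comparable lengths. They also lie within a bounded number of step lengths of $u$, so there are $\mathcal O(1)$ of them.

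\textbf{The endpoints.} The initialization term is $d/(2n^2)$. By \eqref{eq:a} and \eqref{eq:gamma}, the steps that are not regular contribute $\lesssim\underline v\J_\star=d/n^2$. From now on, sums over $k$ are over regular steps. We group them by the scale $a$ for which $v_k\in[a,ea)$. Each group has $\sum\eta_k\lesssim1$, so \eqref{eq:eta} gives
\begin{equation}\label{eq:cube}
 d\sum_k\eta_k^3\,w(v_k)\lesssim dL^3/n^2 .
\end{equation}

\textbf{The main terms.} Let $\mathcal E=\sum_k(\gamma_k-\gamma_k^*)^2\J(v_k)/h_k$. By \eqref{eq:c}, \eqref{eq:eta} and \eqref{eq:Csum},
\[
 \sum_k\cK_k\lesssim\frac{L^2}{n^2}\sum_aw(a)^{-2/3}\langle\cC\rangle_a+\mathcal E\lesssim\frac{d\beta L^3}{n^2}+\mathcal E .
\]
Alternatively, use \eqref{eq:a} for $a\le R$ and \eqref{eq:b} for $a>R$. The first term of \eqref{eq:a} is at most $\eta_k\int_{v_{k-1}}^{v_k}\E\|\Sigma_u-I\|^2\frac{du}u$. Since $|\gamma_k^*-h_k|\lesssim h_k\eta_k$, the second terms of \eqref{eq:a} sum to $\lesssim\mathcal E+dL^3/n^2$, by \eqref{eq:Ibounds} and \eqref{eq:cube}. Lemma~\ref{lem:avg} and $n\ge L$ then give
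\[
 \sum_k\cK_k\lesssim\frac{dL}n\sum_aw(a)^{2/3}+\frac{dL^3}{n^2}+\mathcal E\lesssim\frac{dL^2}n+\mathcal E .
\]

\textbf{The drift.} It remains to bound $\mathcal E$. In case (i), $\alpha_t=R/(R+v(t))$. Hence
\[
 \gamma_k=\int_{v_{k-1}}^{v_k}\frac{R+v_k}{R+u}du=h_k+\frac{h_k^2}{2(R+v_k)}+\mathcal O(h_k\eta_k^2),\qquad
 \gamma_k^*=h_k+\frac{h_k^2}{2v_k}+\mathcal O(h_k\eta_k^2).
\]
So $|\gamma_k-\gamma_k^*|\lesssim h_k\eta_k(\min\{1,R/v_k\}+\eta_k)$. By \eqref{eq:Ibounds}, \eqref{eq:eta} and \eqref{eq:cube},
\[
 \mathcal E\lesssim d\sum_k\bigl(\eta_k^3w(v_k)+\eta_k^5\bigr)\lesssim\frac{dL^3}{n^2}+\frac{d\Lambda^5}{n^4}\lesssim\frac{dL^3}{n^2},
\]
where we used $\Lambda^5\lesssim L^5+\log^5n\lesssim L^3n^2$. In case (ii), \eqref{eq:gamma} and \eqref{eq:eta} give $|\gamma_k-\gamma_k^*|\lesssim h_k(\Lambda+Tf_{\max})/n$. Also $\sum_kh_k\J(v_k)\le d\sum_k\eta_k\le20d\Lambda$. Thus $\mathcal E\lesssim d\Lambda(\Lambda+Tf_{\max})^2/n^2$.\qed

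\section{Proof of Theorem \ref{thm:lb} (Section \ref{sec:lower})}\label{app:lb}

\subsection{The Hard Block}
We work in dimension $m\ge m_0$, where $m_0$ is a sufficiently large absolute constant. Let $\varphi$ be the standard Gaussian measure on $\R^m$. Given finitely many centers $x_j$ and weights $\pi_j>0$, set
\[
 p^\circ=\frac1N\Bigl(\mathcal N(0,2I)+\sum_j\pi_j\,\mathcal N(x_j,I)\Bigr),\qquad N=1+\sum_j\pi_j .
\]
For $\lambda\in[0,1]$ and $y\in\R^m$, the density of $\mathcal N(\frac y{1+\lambda},\frac I{1+\lambda})$ with respect to $\varphi$ is
\[
 \kappa_\lambda(x,y)=(1+\lambda)^{m/2}\exp\Bigl(\frac{\|x\|^2}2-\frac{1+\lambda}2\Bigl\|x-\frac y{1+\lambda}\Bigr\|^2\Bigr).
\]
Define
\[
 z_j=\pi_j\kappa_\lambda(x_j,y),\quad a_j=x_j-\frac y{1+\lambda},\quad
 \rho_\lambda(y)=1+\sum_jz_j,\quad G_\lambda=\nabla\log\rho_\lambda=\sum_j\frac{z_j}{\rho_\lambda}a_j .
\]
With $\lambda=1/(1+v)$, Bayes' rule shows that $p^\circ_v$ has density $\rho_\lambda(\lambda\,\cdot)/N$ with respect to $\mathcal N(0,(2+v)I)$. Its score is therefore
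\begin{equation}\label{eq:score}
 s_v(Y)=-\frac Y{2+v}+\lambda G_\lambda(\lambda Y).
\end{equation}
If $Y\sim\mathcal N(0,(2+v)I)$, then $\lambda Y\sim\mathcal N(0,b(\lambda)^2I)$, where $b(\lambda)=\sqrt{\lambda+\lambda^2}$. Put
\begin{gather*}
 \Gamma(\lambda,b)=\E\|G_\lambda(bW)\|^2,\qquad \Xi(\lambda,b)=\E\log\rho_\lambda(bW),\\
 \cD=\{(\lambda,b)\in[0,1]\times[0,\infty):\ b^2\ge b(\lambda)^2-1/20\}.
\end{gather*}

\begin{proposition}\label{prop:block}
There are centers and weights with $\|x_j\|\le3\sqrt m$ and $N\le2$ such that the following hold, with an absolute constant $c_0>0$.
\begin{enumerate}[label=(\roman*)]
\item $\|\nabla G_\lambda(y)\|_\op\le17m$ for all $\lambda$ and $y$.
\item $\Gamma\le C$ on $\cD$. Both $\Gamma$ and $\Xi$ are $C$-Lipschitz on $\cD\cap\{b\le20\}$.
\item Let $\lambda\in[\frac12,1]$, $|b^2-b(\lambda)^2|\le\frac1{100}$ and $0<\tau\le m^{-1/2}$. Let $U\sim\mathcal N(0,(b^2-\tau^2)I)$, let $G'$ be any random vector, and let $W$ be independent of $(U,G')$. Then
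\[
 \PP\bigl(\|G_\lambda(U+\tau W)-G'\|\ge c_0\tau m\bigr)\ge c_0/m .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[0.15,0.4]$ and vanishes outside $[0.1,0.5]$. Draw the pairs $(x_j,\pi_j)$ from the Poisson process with intensity
\[
 \nu(dx,d\pi)=\frac1m\,\chi\Bigl(\frac{\log(1/\pi)}m\Bigr)\frac{d\pi}{\pi^2}\,\varphi(dx).
\]
Its total mass is at most $e^{m/2}$. Every weight is at most $e^{-m/10}$, and $\int\pi\,d\nu=\int\chi\le0.4$. Write $\mathbf E$ for expectation over this process. We also need
\[
 A_\lambda(y)=\max_j\frac{z_j\|a_j\|^2}{m\rho_\lambda^2},\qquad
 \Psi(\lambda,b)=\E\min\bigl\{1,(128A_\lambda(bW)-1)_+\bigr\},
\]
where an empty maximum is zero. We estimate the means of $\Gamma,\Xi,\Psi$ and then select a realization close to these means.

\textbf{Step 1: Change of Variables.}
Fix $\lambda$ and $y$, and put $\xi_j=\sqrt{1+\lambda}\,a_j$. With $z=\pi\kappa_\lambda$ we have $d\pi/\pi^2=\kappa_\lambda\,dz/z^2$ and $\kappa_\lambda\varphi(dx)=\varphi(d\xi)$. So the pairs $(\xi_j,z_j)$ form a Poisson process with intensity
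\begin{equation}\label{eq:intensity}
 \frac1m\,\chi\Bigl(\frac{\iota-\log z}m\Bigr)\frac{dz}{z^2}\,\varphi(d\xi),\qquad
 \iota=\frac m2\log(1+\lambda)+\frac12\Bigl\|\frac y{1+\lambda}+\frac\xi{\sqrt{1+\lambda}}\Bigr\|^2-\frac{\|\xi\|^2}2 .
\end{equation}
Let $S=\sum_jz_j\xi_j/\rho=\sqrt{1+\lambda}\,G$. The part of $S$ coming from $z_j>1$ has squared norm at most $\sum_{z_j>1}\|\xi_j\|^2$, whose mean is at most $1$. The sum $\sum_{z_j\le1}z_j\xi_j$ has total variance at most $1$. Its mean is $\int\xi\,u(\xi)\varphi(d\xi)$ for a function $0\le u\le0.4$, and so has norm at most $0.4$. Since $\rho\ge1$, we obtain
\begin{equation}\label{eq:S}
 \mathbf E\|S\|^2\le5 .
\end{equation}

\textbf{Step 2: Smoothness of the Means.}
Fix $W$, let $y=bW$ with $b\le21$, and let $\partial$ denote $\partial_\lambda$ or $\partial_b$. Then $|\partial\iota|\lesssim m+\|W\|^2+\|\xi\|^2$. For $\Phi\in\{\|S\|^2,\log\rho\}$, let $\Phi^+$ be the value after one point $(\xi,z)$ is added. Expand $\mathbf E\Phi$ over the number of points and differentiate term by term. This is allowed because the intensity is finite, has bounded weights $\pi$, and has Gaussian tails in $x$. The result is
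\[
 \partial\,\mathbf E\Phi=\int\mathbf E[\Phi^+-\Phi]\;\frac{\partial\iota}m\cdot\frac1m\chi'\Bigl(\frac{\iota-\log z}m\Bigr)\frac{dz}{z^2}\,\varphi(d\xi).
\]
Put $\bar z=\min\{1,z\}$. Since $S^+=S+\frac z{\rho+z}(\xi-S)$, we have
\[
 \bigl|\|S^+\|^2-\|S\|^2\bigr|\le2\bar z\bigl(\|S\|^2+|\xi\cdot S|\bigr)+\bar z^2\|\xi\|^2,\qquad 0\le\log\rho^+-\log\rho\le z .
\]
Moreover, $\int\frac1m|\chi'|\,z\frac{dz}{z^2}\lesssim1$ and $\int\frac1m|\chi'|\,\bar z^2\frac{dz}{z^2}\lesssim\frac1m$. Integrating over $\xi$ and using \eqref{eq:S} gives $|\partial\,\mathbf E\Phi|\lesssim1+\|W\|^2/m$. Averaging over $W$, we conclude that $\mathbf E\Gamma\le5$ and that $\mathbf E\Gamma,\mathbf E\Xi$ are $C$-Lipschitz on $[0,1]\times[0,21]$.

\textbf{Step 3: The Mean of $\Psi$.}
Let $\lambda\ge0.49$, $|b^2-b(\lambda)^2|\le1/20$ and $y=bW$. For independent standard Gaussian $W$ and $\xi$, the variable $\iota/m$ has variance $\mathcal O(1/m)$ and mean
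\[
 \frac12\log(1+\lambda)+\frac{b^2-b(\lambda)^2}{2(1+\lambda)^2}\in[0.18,0.36].
\]
Hence the mass that \eqref{eq:intensity} gives to $\{1\le z\le2,\ \|\xi\|^2\ge m/2\}$ is at most $\frac1{2m}$, and its average over $W$ is at least $\frac1{4m}$. The points outside this set are independent of those inside. By Markov's inequality, their values $z_j$ sum to at most $1$ with probability at least $0.6$. If this happens and the set contains exactly one point, then $\rho\le4$ and $A\ge1/64$. Therefore $\mathbf E\Psi(\lambda,b)\gtrsim1/m$.

\textbf{Step 4: Concentration.}
Let $(\lambda,b)\in\cD$ with $b\le21$, and let $\Phi$ be one of $\Gamma,\Xi,\Psi$ evaluated there. The Poincar\'e inequality for square-integrable Poisson functionals \citep[Chapter 18]{lp} states that $\mathrm{Var}\,\Phi\le\int\mathbf E(\Phi^+-\Phi)^2\,d\nu$, where now $\Phi^+$ is the value after $(x,\pi)$ is added. Put
\[
 y=bW,\qquad z=\pi\kappa_\lambda(x,y),\qquad P=m+\|x\|^2+\|y\|^2+\max_j\|x_j\|^2 .
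\]
Adding the point changes each of $\|G\|^2$, $\log\rho$ and $A$ by $\mathcal O(\bar zP)$; for $\log\rho$, use $\log z\le P$. By Cauchy--Schwarz,
\[
 (\Phi^+-\Phi)^2\lesssim\E_W[\bar z]\;\E_W[\bar zP^2].
\]
Since $\varphi(\|x\|>3\sqrt m)\le e^{-2m}$, we have $\int_{\|x\|>3\sqrt m}\|x\|^4d\nu\le e^{-cm}$. It follows that $\mathbf E\max_j\|x_j\|^4\lesssim m^2$, and that such $x$ contribute $\mathcal O(e^{-cm})$ to the variance.

Now let $\|x\|\le3\sqrt m$. Outside an event of $W$-probability $2e^{-cm}$, we have $x\cdot y\le m/100$ and $\|y\|^2\ge(b^2-0.01)m\ge(\lambda+\lambda^2-0.06)m$. Then
\[
 \log\kappa_\lambda(x,y)=\frac m2\log(1+\lambda)+x\cdot y-\frac\lambda2\|x\|^2-\frac{\|y\|^2}{2(1+\lambda)}\le0.04m,
\]
so $z\le e^{-0.06m}$. Thus $\E_W\bar z\lesssim e^{-cm}$. Also
\[
 \int\mathbf E\,\E_W[zP^2]\,d\nu\le\mathbf E\,\E_W\!\int P^2\kappa_\lambda\,d\varphi\lesssim m^2 .
\]
Altogether, $\mathrm{Var}\,\Phi\lesssim m^2e^{-cm}$.

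\textbf{Step 5: Choice of a Realization.}
By Markov's and Chebyshev's inequalities, with probability at least $0.6-o(1)$ the following all hold: $N\le2$; every $\|x_j\|\le3\sqrt m$; and $\Gamma,\Xi,\Psi$ are within $m^{-5}$ of their means at every point of the grid $(m^{-5}\mathbb Z)^2$ in $\cD\cap\{b\le21\}$. Fix such a realization.

On $[0,1]\times[0,21]$, with $y=bW$, the first two derivatives of $\log z_j$ in $(\lambda,b)$ are $\mathcal O(m+\|W\|^2)$. The vector $a_j$ and its first two derivatives have norm $\mathcal O(\sqrt m+\|W\|)$. Hence $\Gamma,\Xi,\Psi$ are $\mathcal O(m^3)$-Lipschitz there, and $\Gamma,\Xi$ have second derivatives of size $\mathcal O(m^3)$.

The set $\cD$ is closed under decreasing $\lambda$ and increasing $b$, and it contains all points with $\lambda\le1/40$. So every point of $\cD\cap\{b\le20\}$ is within $\mathcal O(m^{-5})$ of a grid square whose corners are in $\cD$. By Step 2, the difference quotients of $\Gamma$ and $\Xi$ along its edges are $\mathcal O(1)$. By the bound on second derivatives, so are their partial derivatives at the given point. Any two points of $\cD\cap\{b\le20\}$ are joined inside this set by one horizontal and one vertical segment. This proves (ii) for $b\le20$. In the same way, Step 3 gives
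\begin{equation}\label{eq:active}
 \PP\bigl(A_\lambda(bW)\ge\tfrac1{128}\bigr)\ge\Psi(\lambda,b)\gtrsim\tfrac1m
 \qquad\text{if }\lambda\ge\tfrac12\text{ and }|b^2-b(\lambda)^2|\le\tfrac1{50}.
\end{equation}

Next, $z_j\le\pi_je^{5m-\|a_j\|^2/2}$. So the indices with $\|a_j\|^2\ge16m$ contribute at most $16me^{-3m}\le1$ to $\sum_jz_j\|a_j\|^2/\rho$. This sum is therefore at most $17m$ for all $y$, and at most $1$ when $\|y\|\ge14\sqrt m$. It bounds $\|G\|^2$. For $b\ge20$ we get $\Gamma\le1+17m\,\PP(\|W\|\le0.7\sqrt m)\le2$, which completes (ii). Part (i) follows from
\begin{equation}\label{eq:hess}
 \nabla G=\sum_j\frac{z_j}\rho a_ja_j^\top-GG^\top-\frac{1-1/\rho}{1+\lambda}I .
\end{equation}

\textbf{Step 6: Proof of (iii).}
Since $\sum_jz_j/\rho=1-1/\rho$, Cauchy--Schwarz and \eqref{eq:hess} give, for every unit vector $e$ and every $j$,
\begin{equation}\label{eq:slope}
 e^\top(\nabla G)e\ge\frac{z_j(e\cdot a_j)^2}{\rho^2}-1 .
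\end{equation}
By \eqref{eq:active}, with probability $\gtrsim1/m$ we have $A_\lambda(U)\ge1/128$ and $\|U\|\le2\sqrt m$. Condition on $(U,G')$ in this event, and evaluate $z_i,a_i,\rho$ at $U$. Then every $\|a_i\|\le5\sqrt m$. Let $j$ attain the maximum in $A_\lambda(U)$, so that $\|a_j\|^2\ge m/128$. Put $e=a_j/\|a_j\|$ and write $W=\zeta e+W^\perp$ with $W^\perp\perp e$.

Primes on $z_i,a_i,\rho$ will denote values at $U+\tau W$. We have
\[
 z_i'=z_i\exp\Bigl(\tau a_i\cdot W-\frac{\tau^2\|W\|^2}{2(1+\lambda)}\Bigr),\qquad \tau\|a_i\|\le5 .
\]
By Markov's inequality, with probability at least $1/2$ the vector $W^\perp$ satisfies
\[
 \tau|a_j\cdot W^\perp|\le C,\qquad\|W^\perp\|^2\le Cm,\qquad\sum_iz_i\exp(\tau a_i\cdot W^\perp)\le C\rho .
\]
For such $W^\perp$ and all $|\zeta|\le2$, we have $z_j'\gtrsim z_j$, $\rho'\lesssim\rho$ and $e\cdot a_j'\ge\|a_j\|/2$. By \eqref{eq:slope}, the function $\zeta\mapsto e\cdot G_\lambda(U+\tau W)$ has slope at least $c\tau m$ on $[-2,2]$. So it differs from $e\cdot G'$ by at least $c\tau m$ throughout one of the intervals $[-2,-1]$ and $[1,2]$. Each interval has probability bounded below, which proves (iii).
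\end{proof}

\subsection{What a Gaussian Coordinate Forces}
Fix a schedule. Put $\lambda_k=1/(1+v_k)$ and $\Delta_k=\lambda_{k-1}-\lambda_k=h_k\lambda_k\lambda_{k-1}$. Let $u_k$ be the variance of $Y_k$ when \eqref{eq:sampler} is run on the one-dimensional target $\mathcal N(1,2)$, and let $b_k=\lambda_k\sqrt{u_k}$.

\begin{lemma}\label{lem:gauss}
Let $\epsilon>0$ be smaller than a suitable absolute constant. Suppose that $h_k\le\gamma_k\le(1+\epsilon)h_k$ for all $k$, and that the KL sampling error for $\mathcal N(1,2)$ is at most $\epsilon^2$. Then there is $K\le n$ such that
\begin{equation}\label{eq:tame}
 \lambda_K\lesssim\epsilon,\qquad\sum_{k=1}^K\frac{\Delta_k^2}{\lambda_k}\lesssim\epsilon,\qquad
 \max_{0\le k\le K}|b_k^2-b(\lambda_k)^2|\lesssim\epsilon .
\end{equation}
\end{lemma}
\begin{proof}
Define
\[
 \mu_k=\frac1{2+v_k},\quad\delta_k=h_k\mu_{k-1}=\frac{\mu_{k-1}}{\mu_k}-1,\quad
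 \theta_k=(\gamma_k-h_k)\mu_{k-1}\in[0,\epsilon\delta_k],\quad E_k=\mu_k^2u_k-\mu_k,
\]
and $P_k=\prod_{j\le k}(1-\theta_j)^2$. Step $k$ multiplies $Y_k-1$ by $1-\gamma_k\mu_k=(1-\theta_k)\mu_k/\mu_{k-1}$ and adds noise of variance $h_k$. Hence
\[
 E_{k-1}=(1-\theta_k)^2E_k+(\delta_k^2-2\theta_k+\theta_k^2)\mu_k,\qquad |\E Y_0-1|=2\mu_n\sqrt{P_n}.
\]
The formula for the KL divergence between Gaussians gives $|E_0|\lesssim\epsilon$ and $\mu_n\sqrt{P_n}\lesssim\epsilon$.

Let $K\in\{0,\dots,n\}$ be maximal such that $\delta_k\le2$ and $\mu_k\ge\epsilon$ for all $1\le k\le K$. Then
\[
 \sum_{k\le K}\theta_k\le2\epsilon\sum_{k\le K}\log(1+\delta_k)\le2\epsilon\log(1/\epsilon),
\]
so $P_k\in[\frac12,1]$ for $k\le K$. Also $\sum_k\theta_k\mu_k\le\epsilon\sum_k(\mu_{k-1}-\mu_k)\le\epsilon$. Unrolling the recursion gives
\begin{equation}\label{eq:unroll}
 \Bigl|P_kE_k+\sum_{j\le k}P_{j-1}\delta_j^2\mu_j\Bigr|\lesssim\epsilon,\qquad 0\le k\le K .
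\end{equation}
In particular, $E_K\le C\epsilon$.

We claim that $\mu_K\lesssim\epsilon$. If $K=n$, this follows from $\mu_n\sqrt{P_n}\lesssim\epsilon$. If $K<n$ and $\delta_{K+1}>2$, then $\mu_K^2u_K\ge\mu_K^2h_{K+1}\ge2\mu_K$, so $\mu_K\le E_K$. In the remaining case, $\mu_K\le3\mu_{K+1}<3\epsilon$.

Since $E_K\ge-\mu_K$, \eqref{eq:unroll} at $k=K$ gives $\sum_{j\le K}\delta_j^2\mu_j\lesssim\epsilon$. Applying \eqref{eq:unroll} again gives $|E_k|\lesssim\epsilon$ for all $k\le K$. To conclude, note that $\mu_k\le\lambda_k\le2\mu_k$, $\Delta_k\le4\delta_k\mu_k$ and $b_k^2-b(\lambda_k)^2=(\lambda_k/\mu_k)^2E_k$.
\end{proof}

The proof did not use the value of the initial variance $u_n$.

\subsection{The Error in One Block}

\begin{proposition}\label{prop:bias}
Let $p^\circ$ be given by Proposition~\ref{prop:block}, and let $n\ge m$. Suppose that the hypotheses of Lemma~\ref{lem:gauss} hold with $\epsilon\le c_1m/n$, for a sufficiently small absolute constant $c_1$. Then the output $\hat p^\circ$ of the sampler satisfies $\KL(p^\circ\|\hat p^\circ)\gtrsim m^2/n^2$.
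\end{proposition}
\begin{proof}
The function $\phi=N/\rho_1$ is the density of $\mathcal N(0,2I)$ with respect to $p^\circ$. So $0<\phi\le2$ and $\E_{p^\circ}\phi=1$. By Pinsker's inequality, it suffices to prove
\begin{equation}\label{eq:goal}
 \E_{\hat p^\circ}\phi\ge1-C\epsilon+c\,m/n,
\end{equation}
with constants that do not depend on $c_1$.

\textbf{Step 1: Change of Measure.}
Let $\Q$ be the law of the chain \eqref{eq:sampler} for the target $\mathcal N(0,2I)$:
\[
 Y_{k-1}=\Bigl(1-\frac{\gamma_k}{2+v_k}\Bigr)Y_k+\sqrt{h_k}Z_k .
\]
Unmarked expectations are now under $\Q$, where $\lambda_kY_k\sim\mathcal N(0,b_k^2I)$. Put $G_k=G_{\lambda_k}(\lambda_kY_k)$ and $\omega_k=\gamma_k^2\lambda_k^2/h_k\le(1+\epsilon)^2\Delta_k$. By \eqref{eq:score}, the ratio of Gaussian transition densities gives $\E_{\hat p^\circ}\phi=\E e^F$, where
\[
 F=\log\phi(Y_0)+\sum_{k=1}^n\ell_k,\qquad \ell_k=\sqrt{\omega_k}\,G_k\cdot Z_k-\frac{\omega_k}2\|G_k\|^2 .
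\]

\textbf{Step 2: The Mean of $F$.}
We have $\E F=\log N-\Xi(1,b_0)-\frac12\sum_k\omega_k\Gamma(\lambda_k,b_k)$. The divergence $\KL(\mathcal N(0,(2+v)I)\|p_v^\circ)$ equals $\log N-\Xi(\lambda,b(\lambda))$, which vanishes at $\lambda=0$. Both measures follow the heat flow. So its derivative in $v$ is minus half the relative Fisher information, namely $-\frac12\lambda^2\Gamma(\lambda,b(\lambda))$. Therefore
\begin{equation}\label{eq:debruijn}
 \log N-\Xi(1,b(1))=\frac12\int_0^1\Gamma(\lambda,b(\lambda))\,d\lambda .
\end{equation}
By \eqref{eq:tame}, every $(\lambda_k,b_k)$ lies in $\cD$; for $k>K$, this is because $\lambda_k\le1/40$. Proposition~\ref{prop:block}(ii) then gives $\E\|G_k\|^2\le C$ for all $k$. Thus the steps $k>K$ contribute $\mathcal O(\lambda_K)=\mathcal O(\epsilon)$ to $\E F$.

For $k\le K$ and $\lambda\in[\lambda_k,\lambda_{k-1}]$, we have $|b_k-b(\lambda)|\le|b_k^2-b(\lambda)^2|/b(\lambda)\lesssim(\epsilon+\Delta_k)/\sqrt\lambda$. Hence
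\[
 \Gamma(\lambda_k,b_k)\le\Gamma(\lambda,b(\lambda))+C(\epsilon+\Delta_k)/\sqrt\lambda .
\]
Integrate over $\lambda$ and sum over $k$. By \eqref{eq:tame}, the total error is $\mathcal O(\epsilon)$. Also $|\Xi(1,b_0)-\Xi(1,b(1))|\lesssim\epsilon$. Comparing with \eqref{eq:debruijn}, we obtain
\begin{equation}\label{eq:mean}
 \E F\ge-C\epsilon .
\end{equation}

\textbf{Step 3: Sorting the Steps.}
Consider the steps $k\ge1$ with $\lambda_k\ge1/2$. Each has $\omega_k\ge\Delta_k/2$, and Proposition~\ref{prop:block}(iii) applies at $(\lambda_k,b_k)$. By \eqref{eq:tame}, $\lambda_K<1/2$ and $\Delta_k\le0.01$ for $k\le K$. So the lengths $\Delta_k$ of these steps sum to at least $0.49$. Those with $\Delta_k<\frac1{10n}$ account for at most $0.1$.

Let $M\ge1$ be an absolute constant, fixed in Step 4. Call such a step \emph{long} if $\Delta_k>M/m$, and \emph{medium} if $\frac1{10n}\le\Delta_k\le M/m$. Either the long steps have total length at least $0.2$, or the medium steps have total length at least $0.19$.

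\textbf{Step 4: Long Steps.}
In the first case, let $\mathcal B$ be the event that $\|G_k\|^2\ge c_0^2m$ for some long step $k$. There are at most $m/M$ long steps, so Markov's inequality gives $\Q(\mathcal B)\le C/M$. Proposition~\ref{prop:block}(iii), with $\tau=m^{-1/2}$ and $G'=0$, gives $\E[\|G_k\|^2;\mathcal B]\ge c_0^3$ for each long step. The martingale sum $\sum_k\sqrt{\omega_k}G_k\cdot Z_k$ has second moment at most $C$, and $\log\phi\le\log2$. By Cauchy--Schwarz,
\[
 \Q(\mathcal B)+\E[F;\mathcal B]\le CM^{-1/2}-c_0^3/20 .
\]
Fix $M$ so that the right side is at most $-c_0^3/40$. Then \eqref{eq:mean} gives
\[
 \E e^F\ge\E[1+F;\mathcal B^c]\ge1-C\epsilon+c_0^3/40,
\]
which implies \eqref{eq:goal} because $m\le n$.

\textbf{Step 5: Medium Steps.}
In the second case, list the medium steps as $k_1<k_2<\cdots$. Form the pairs $(k,k')=(k_i,k_{i+1})$, either for all odd $i$ or for all even $i$. For one of these choices, the lengths $\Delta_k$ of the first members sum to at least $0.09$.

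Call $(Y_k,\dots,Y_{k'-1})$ the \emph{interior} of the pair, and $Y_{k-1},Y_{k'}$ its \emph{endpoints}. Let $\mathcal G$ be generated by the iterates that lie in no interior; these include $Y_0$ and all endpoints. By the Markov property, the interiors are independent given $\mathcal G$. Moreover, $F$ is a $\mathcal G$-measurable variable plus the sum over pairs of $F_k=\sum_{i=k}^{k'}\ell_i$.

For a centered variable $V$ with an independent copy $V'$, the inequality $e^x\ge1+x+\frac13\min\{1,x^2\}$ gives
\[
 \log\E e^V\ge\tfrac14\E\min\{1,V^2\}\ge\tfrac1{16}\E\min\{1,(V-V')^2\}.
\]
Apply this to each pair conditionally on $\mathcal G$, and then apply Jensen's inequality over $\mathcal G$. With primes on $F_k,G_k$ denoting a conditionally independent copy of the interior, we get
\begin{equation}\label{eq:gap}
 \log\E e^F\ge\E F+\frac1{16}\sum_{\text{pairs}}\E\min\{1,(F_k-F_k')^2\}.
\end{equation}

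Fix a pair, and condition on $Y_{k'}$ and on both copies of the interior. The conditional density of $Y_{k-1}$ is proportional to a product of two Gaussian transition densities of variance $h_k$, divided by the density of $Y_{k-1}$ given $Y_{k'}$. It is therefore an isotropic Gaussian with variance at least $h_k/2$. The difference $F_k-F_k'$ depends on $Y_{k-1}$ only through $\ell_k$ and its copy. It is affine in $Y_{k-1}$, with gradient $\sqrt{\omega_k/h_k}\,(G_k-G_k')$. So it is conditionally Gaussian with variance at least $\omega_k\|G_k-G_k'\|^2/2$. Whatever its conditional mean,
\begin{equation}\label{eq:affine}
 \E\min\{1,(F_k-F_k')^2\}\gtrsim\E\min\{1,\Delta_k\|G_k-G_k'\|^2\}.
\end{equation}

It remains to check that $Y_k$ fluctuates given $\mathcal G$. Since $v_{k'}\le1$, we have $\prod_{k<i<k'}(1-\frac{\gamma_i}{2+v_i})\ge0.4$. Hence the variance of each coordinate of $Y_k$ given $Y_{k'}$ is at least $0.16h_{k'}$. Conditioning also on $Y_{k-1}$ adds at most $1/h_k$ to the precision. As $h_k,h_{k'}\ge\frac1{10n}$, the vector $\lambda_kY_k$ given $\mathcal G$ is an isotropic Gaussian with variance at least $\tau^2=\frac1{300n}$.

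We may thus write $\lambda_kY_k=U+\tau W$, where $U\sim\mathcal N(0,(b_k^2-\tau^2)I)$ and $W$ is independent of $(U,G_k')$. By Proposition~\ref{prop:block}(iii), the right side of \eqref{eq:affine} is at least a constant times
\[
 \frac1m\min\Bigl\{1,\frac{\Delta_km^2}n\Bigr\}\ge\frac{m\Delta_k}{Mn},
\]
where we used $\Delta_km^2/n\le M$. Summing over the pairs and using \eqref{eq:mean} and \eqref{eq:gap} proves \eqref{eq:goal}.
\end{proof}

\subsection{Completing the Proof}
Let $m=\lfloor\bar\beta/6\rfloor$. If $m<m_0$, take $p_\star=\mathcal N(1,2)^{\otimes d}$. Otherwise, let $p_\star$ be the product of $\lfloor d/(2m)\rfloor\ge d/(4m)$ copies of $p^\circ$, with $\mathcal N(1,2)$ in each remaining coordinate. In both cases, at least $d/2$ coordinates have law $\mathcal N(1,2)$.

The target is a finite Gaussian mixture with $R\le10$. It is a convolution with $\mathcal N(0,I)$, so $r\ge1$ and $L\le4$. By \eqref{eq:score} and Proposition~\ref{prop:block}(i), each block satisfies $v\|\nabla s_v\|_\op\le1+17m/4\le6m$ everywhere. Each Gaussian coordinate satisfies $v|\nabla s_v|\le1$. Hence $\beta\le\bar\beta$.

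For a product target the sampler acts independently on the factors, so the KL errors add. Let $\epsilon=c_2\bar\beta/n$ for a small absolute constant $c_2$, and suppose that $Tf_{\max}\le c_2\bar\beta/2$. By \eqref{eq:gamma}, $h_k\le\gamma_k\le(1+\epsilon)h_k$.

If the error for $\mathcal N(1,2)$ exceeds $\epsilon^2$, then the total error is at least $d\epsilon^2/2\gtrsim d\bar\beta/n^2$.

Otherwise Lemma~\ref{lem:gauss} applies. By \eqref{eq:tame} and Cauchy--Schwarz,
\[
 \tfrac12\le\sum_{k\le K}\Delta_k\le\sqrt{Cn\epsilon}=\sqrt{Cc_2\bar\beta}.
\]
For $c_2$ small enough, this forces $m\ge m_0$. We then have $\bar\beta\le12m$, and so $\epsilon\le c_1m/n$ provided $c_2\le c_1/12$. Proposition~\ref{prop:bias} gives
\[
 \KL(p_\star\|\hat p_\star)\gtrsim\frac dm\cdot\frac{m^2}{n^2}\gtrsim\frac{d\bar\beta}{n^2}.
\]
No step used the value of the initial variance, so the last assertion of Theorem~\ref{thm:lb} holds as well.\qed

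\end{document}
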